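# Sharp weak convergence theorems for the modified relaxed projection algorithms for the split feasibility problem in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the two modified relaxed projection algorithms of Dong, Yao and He, with weights $\alpha_n\in[0,1]$. The problems considered are consistent split feasibility problems defined by convex functions that are bounded on bounded sets. We ask which parameters give weak convergence to a solution for every such problem, every starting point and every choice of subgradients. For the fixed-step algorithm with a constant weight $\alpha<1$, this happens exactly when $\gamma\|A\|^2<(2-\alpha)/(1-\alpha)$ if $\alpha\le1/2$, and exactly when $\gamma\|A\|^2\le2+2\alpha$ if $\alpha>1/2$. Suitable variable weights exist exactly when $\gamma\|A\|^2\le4$. For the variable-step algorithm with Armijo parameter $\mu\in(0,1)$, the exact condition is $\limsup\alpha_n\le1/(2\mu)$ if $\mu\le1/\sqrt2$, and $\limsup\alpha_n\le\sqrt{1-\mu^2}$ otherwise.

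**Keywords** Split feasibility problem · Relaxed CQ algorithm · Subgradient projection · Sharp stepsize bound · Armijo rule

## 1 Introduction

Consider real Hilbert spaces $\mathcal H_1,\mathcal H_2$, closed convex sets $C\subset\mathcal H_1$ and $Q\subset\mathcal H_2$, and a nonzero bounded linear operator $A:\mathcal H_1\to\mathcal H_2$. The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point $x^*$ such that
$$x^*\in C\quad\text{and}\quad Ax^*\in Q.\tag{1}$$

Byrne's CQ algorithm [2] solves (1) by means of the projections onto $C$ and $Q$. For sublevel sets of convex functions, Yang [3] replaced these sets by subgradient half-spaces $C_n\supset C$ and $Q_n\supset Q$. This gives the relaxed CQ algorithm
$$x_{n+1}=P_{C_n}(x_n-\gamma F_n(x_n)),\qquad F_n=A^*(I-P_{Q_n})A.\tag{2}$$
Xu [4] proved its weak convergence when the normalized stepsize $t=\gamma\|A\|^2$ lies in $(0,2)$. The self-adaptive version of López et al. [5] and the operator versions of Cegielski, Reich and Zalas [6] keep the normalized stepsize in a compact subinterval of $(0,2)$. Qu and Xiu [7] combined an extragradient step with an Armijo rule with parameter $\mu\in(0,1)$; see Gibali, Liu and Tang [8] for Hilbert spaces.

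Dong, Yao and He [9] introduced the weighted iteration
$$x_{n+1}=\alpha_nP_{C_n}x_n+(1-\alpha_n)P_{C_n}(x_n-\gamma F_n(x_n)).\tag{3}$$
Their main theorem gives weak convergence if
$$0<\gamma<\min\{2/\|A\|^2,\sqrt2/\|A\|\},\qquad\sum_n\alpha_n^2<\infty.$$
They also proved convergence of a weighted Qu–Xiu method for $\mu<1/\sqrt2$ and $\sum_n\alpha_n^2<\infty$.

The closest results known to us that permit $t>2$ concern products of relaxed cutters, due to Cegielski [10] and Cegielski, Reich and Zalas [11]. Bartz, Dao and Phan [12] treat the corresponding conically averaged operators. These results give the range $t<2+2\alpha$ for the iteration obtained from (3) by taking $\alpha_n\equiv\alpha\in[0,1)$ and replacing $P_{C_n}x_n$ with $x_n$. That range is not valid for (3).

**Remark 1.1** Let $A=I$ on $\mathbb R$, and describe both $C$ and $Q$ by $|x|\le0$. For $t\ge1$, iteration (3) reads $x_{n+1}=-(1-\alpha_n)(t-1)x_n$. It cycles for $\alpha_n\equiv1/4$ and $t=7/3<2+2\cdot\frac14$.

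We show that the thresholds for the two algorithms of [9] are
$$T(\alpha)=\begin{cases}\dfrac{2-\alpha}{1-\alpha},&0\le\alpha\le\frac12,\\[2mm]2+2\alpha,&\frac12<\alpha\le1,\end{cases}\qquad
\Theta(\mu)=\begin{cases}\dfrac1{2\mu},&0<\mu\le\frac1{\sqrt2},\\[2mm]\sqrt{1-\mu^2},&\frac1{\sqrt2}<\mu<1.\end{cases}$$
In the following summary the weights lie in $[0,1]$. "Converges" means weak convergence to a solution for all problems satisfying the assumptions of Sect. 2, all starting points and all choices of subgradients.

- With $\alpha_n\equiv\alpha<1$, iteration (3) converges if and only if $t<T(\alpha)$, or $t=T(\alpha)$ and $\alpha>1/2$.
- Some sequence of weights makes (3) converge if and only if $t\le4$.
- For $\mu\in(0,1)$, the variable-step algorithm converges if and only if $\limsup\alpha_n\le\Theta(\mu)$.

Our convergence theorems contain both theorems of [9]. The first also covers self-adaptive and vanishing stepsizes. To show sharpness we construct entire orbits that fail to converge to a solution.

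Section 2 collects the tools. Sections 3 and 4 treat the two algorithms, each with a convergence theorem followed by counterexamples. Section 5 illustrates the thresholds, and Sect. 6 states what remains open.

## 2 Preliminaries

As in [9], we assume the following throughout.

- **(A1)** The solution set $\Gamma=\{x\in C:Ax\in Q\}$ is nonempty.
- **(A2)** $C=\{c\le0\}$ and $Q=\{q\le0\}$, where $c:\mathcal H_1\to\mathbb R$ and $q:\mathcal H_2\to\mathbb R$ are convex and bounded on bounded sets.

Such functions are continuous and weakly lower semicontinuous. Their subdifferentials are nonempty and bounded on bounded sets [13, Proposition 7.8]. Given $x_n$, choose $\xi_n\in\partial c(x_n)$ and $\eta_n\in\partial q(Ax_n)$, and put
$$C_n=\{x:c(x_n)+\langle\xi_n,x-x_n\rangle\le0\},\qquad Q_n=\{y:q(Ax_n)+\langle\eta_n,y-Ax_n\rangle\le0\}.$$
Each of these sets is a half-space or the whole space, and $C\subset C_n$, $Q\subset Q_n$. We use $F_n$ from (2), together with
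$$r_n=(I-P_{Q_n})Ax_n,\qquad d_n=\|x_n-P_{C_n}x_n\|,\qquad\lambda_n=1-\alpha_n,\qquad s_+=\max\{s,0\}.$$

The first two lemmas are standard; see [14].

**Lemma 2.1** *Let $\Omega$ be nonempty, closed and convex. Then $P_\Omega$ and $I-P_\Omega$ are nonexpansive. For all $x$ and all $z\in\Omega$,*
$$\langle x-P_\Omega x,P_\Omega x-z\rangle\ge0,\qquad\|P_\Omega x-z\|^2\le\|x-z\|^2-\|x-P_\Omega x\|^2.$$

In particular,
$$\langle F_n(x),x-x^*\rangle\ge\|(I-P_{Q_n})Ax\|^2\qquad(x\in\mathcal H_1,\ x^*\in\Gamma).\tag{4}$$

**Lemma 2.2** *Suppose that nonnegative sequences satisfy $a_{n+1}\le(1+b_n)a_n-c_n$ and $\sum b_n<\infty$. Then $\{a_n\}$ converges and $\sum c_n<\infty$.*

The next lemma is the usual Opial-type argument, applied along subsequences.

**Lemma 2.3** *Suppose that $\lim\|x_n-x^*\|$ exists for every $x^*\in\Gamma$, that $d_n\to0$, and that $\liminf\|r_n\|=0$. Then all weak cluster points of $\{x_n\}$ lie in $C$. Moreover, there is $\bar x\in\Gamma$ such that $x_{m_j}\rightharpoonup\bar x$ whenever $m_j\to\infty$ and $r_{m_j}\to0$.*

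*Proof* The sequences $\{x_n\}$, $\{\xi_n\}$ and $\{\eta_n\}$ are bounded. The definitions of $C_n$ and $Q_n$ give
$$c(x_n)\le\|\xi_n\|d_n,\qquad q(Ax_n)\le\|\eta_n\|\|r_n\|.$$
By weak lower semicontinuity, every weak cluster point lies in $C$, and every weak cluster point of such a sequence $\{x_{m_j}\}$ lies in $\Gamma$. If $x',x''\in\Gamma$ are weak cluster points of $\{x_n\}$, then $\langle x_n,x'-x''\rangle$ converges, which forces $x'=x''$. Thus $\Gamma$ contains exactly one weak cluster point $\bar x$, and the assertion follows. □

Two more lemmas will be used for the counterexamples. The first realizes prescribed half-spaces as subgradient half-spaces of a single function.

**Lemma 2.4** *Let $x_n$ be points and let $\ell_n$ be continuous affine functions with uniformly bounded gradients, such that $\ell_n(0)\le0<\ell_n(x_n)$. Let $J$ be a possibly empty set of indices, and assume:*

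1. *if $n\notin J$, then $\ell_n(x_m)\le0$ for all $m>n$;*
2. *if $n\in J$, then $\ell_n(x_m)\le0$ for $m\notin J$, and $\ell_n(x_m)=\ell_m(x_m)$ for $m\in J$.*

*Then there are a Lipschitz convex function $c$ with $c(0)\le0$ and subgradients $\xi_n\in\partial c(x_n)$ such that $C_n=\{\ell_n\le0\}$ for all $n$.*

*Proof* Define $w_n$ recursively. Put $w_n=1$ if $n\in J$. Otherwise take $w_n\in(0,1]$ so small that $w_n\ell_n(x_m)\le w_m\ell_m(x_m)$ for all $m<n$. By the two assumptions, this inequality then holds for all $m$ and $n$.

The function $c=\sup_nw_n\ell_n$ is finite, convex and Lipschitz. It satisfies $c(0)\le0$ and $c(x_n)=w_n\ell_n(x_n)$. Take $\xi_n=w_n\nabla\ell_n$. □

The second lemma turns a vector through a right angle with little loss of norm. For projections this device is familiar from Hundal [15] and Kopecká and Paszkiewicz [16].

**Lemma 2.5** *Let $e,f$ be orthonormal, $\rho>0$, $M\ge4$ and $s_0,\dots,s_{M-1}\ge0$. There are unit vectors $\nu_j$ for which the points*
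$$u_0=\rho e,\qquad u_{j+1}=u_j-(1+s_j)\langle\nu_j,u_j\rangle\nu_j$$
*have the following properties:*

1. *each $u_j$ is a nonnegative combination of $e$ and $f$, the point $u_M$ is a positive multiple of $f$, and $\|u_M\|^2\ge(1-3/M)\rho^2$;*
2. *$\langle\nu_j,u_j\rangle>0$, while $\langle\nu_j,y\rangle\le0$ if $y=u_i$ with $i>j$, or if $\langle y,e\rangle=0\le\langle y,f\rangle$.*

*Proof* Put $p(\theta)=\cos\theta\,e+\sin\theta\,f$ and $\omega=\pi/(2M)$. Choose $\chi_j\in(0,\omega]$ with $\chi_j+\arctan(s_j\tan\chi_j)=\omega$, and set
$$\theta_j=j\omega+\chi_j,\qquad\nu_j=\sin\theta_j\,e-\cos\theta_j\,f.$$
If $u_j=\rho_jp(j\omega)=\rho_j(\cos\chi_j\,p(\theta_j)+\sin\chi_j\,\nu_j)$, then
$$u_{j+1}=\rho_j(\cos\chi_j\,p(\theta_j)-s_j\sin\chi_j\,\nu_j)=\rho_{j+1}p((j+1)\omega),\qquad\rho_{j+1}\ge\rho_j\cos\omega.$$
Property 1 follows because $\cos^{2M}\omega\ge1-M\omega^2\ge1-3/M$. Property 2 follows from $\langle\nu_j,p(\theta)\rangle=\sin(\theta_j-\theta)$ and $0<\theta_j\le\pi/2$. □

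We call this finite sequence a *slow turn* from $e$ to $f$.

## 3 The modified relaxed projection algorithm

We allow the stepsize in (3) to vary.

**Algorithm 3.1** *Choose $x_0\in\mathcal H_1$. With $\alpha_n\in[0,1]$ and $\gamma_n>0$, put*
$$x_{n+1}=\alpha_nP_{C_n}x_n+(1-\alpha_n)P_{C_n}(x_n-\gamma_nA^*r_n).$$

The analysis rests on the following estimate for one step.

**Lemma 3.1** *Let $H\ni0$ be a closed half-space or the whole space. Let $\alpha\in[0,1]$, $\lambda=1-\alpha$, $0<t\le4$ and $\varepsilon>0$ satisfy $\lambda(t-1)\le1-\varepsilon$. Suppose that $\|v\|^2\le th$, where $h=\langle v,x\rangle$, and put*
$$x^+=\alpha P_Hx+\lambda P_H(x-v).$$

(i) *If $x\notin H$ or $t\le3$, then $\|x^+\|^2\le\|x\|^2-\varepsilon\lambda h/2$.*

(ii) *If $0\ne x\in H$ and $t>3$, then*
$$\|x^+\|^2\le\bigl(1+25\lambda(t-2-2\alpha)_+^2\bigr)\|x\|^2-\frac{\lambda h^2}{2000\|x\|^2}.$$

*Proof* Write $\Delta=\|x\|^2-\|x^+\|^2$.

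First let $x\notin H$. Let $\nu$ be the outer unit normal of $H$, $d=\operatorname{dist}(x,H)$ and $w=\langle\nu,v\rangle$. Then
$$x^+=x-\lambda v-\theta\nu,\qquad\theta=\alpha d+\lambda(d-w)_+\ge0.$$
Since $0\in H$, we have $\langle\nu,x\rangle\ge d$. Hence
$$\Delta\ge2\lambda h-\lambda^2\|v\|^2+\theta(2d-2\lambda w-\theta).$$
If $w\le d$, then $\theta=d-\lambda w$ and the last term equals $\theta^2$. If $w>d$, it equals
$$\alpha\bigl((1+\lambda)d^2-2\lambda wd\bigr)\ge-\frac{\alpha\lambda^2w^2}{1+\lambda}.$$
In either case,
$$\Delta\ge2\lambda h-\frac{2\lambda^2}{1+\lambda}\|v\|^2\ge\frac{2\lambda h}{1+\lambda}\bigl(1-\lambda(t-1)\bigr)\ge\varepsilon\lambda h.$$

Now let $x\in H$. Put $u=P_H(x-v)$ and $p=x-u$, so that $x^+=x-\lambda p$. Expansion and Lemma 2.1 give
$$\Delta=\lambda\bigl(2\langle p,u\rangle+(1+\alpha)\|p\|^2\bigr),\qquad\langle p,u\rangle\ge\langle v,u\rangle=h-\langle v,p\rangle.\tag{5}$$
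Therefore
$$\Delta\ge\lambda\Bigl(2h-\frac{\|v\|^2}{1+\alpha}\Bigr)\ge\lambda h\,\frac{2+2\alpha-t}{1+\alpha}.$$
This is the source of the bound $2+2\alpha$ known from [10]. For $t\le3$ we have $2+2\alpha-t\ge1-\lambda(t-1)\ge\varepsilon$, which completes (i).

For (ii), put $R=\|x\|$ and
$$E=2\langle p,u\rangle+\tfrac t2\|p\|^2=2\langle p,x\rangle-(2-\tfrac t2)\|p\|^2=R^2-\|u\|^2+(\tfrac t2-1)\|p\|^2.\tag{6}$$
The hypothesis on $v$ says that $\|v-\frac t2x\|\le\frac t2R$. Thus $2\langle v,u\rangle\ge t(\langle x,u\rangle-R\|u\|)$, and (5) yields
$$E\ge\tfrac t2(\|u\|-R)^2\ge(\|u\|-R)^2.$$
Also $\|u\|\le\|x-v\|\le(t-1)R\le3R$, so $\|p\|\le4R$. The second expression in (6) gives $E\le8R^2$, whence $E\le3R\sqrt E$. The third expression then gives
$$\tfrac12\|p\|^2\le E+(\|u\|-R)(\|u\|+R)\le7R\sqrt E.$$
Next, $2\langle v,p\rangle\le\|v\|^2/t+t\|p\|^2\le h+t\|p\|^2$. Together with (5), this shows that
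$$h\le E+\tfrac t2\|p\|^2\le31R\sqrt E.$$
With $\omega=(t-2-2\alpha)_+$ we conclude that
$$\begin{aligned}
\Delta&\ge\lambda\bigl(E-\tfrac\omega2\|p\|^2\bigr)\ge\lambda\bigl(E-7\omega R\sqrt E\bigr)\\
&\ge\lambda\bigl(\tfrac12E-25\omega^2R^2\bigr)\ge\lambda\Bigl(\frac{h^2}{2000R^2}-25\omega^2R^2\Bigr).
\end{aligned}$$
This proves (ii). □

**Theorem 3.1** *Let $\{x_n\}$ be generated by Algorithm 3.1. Suppose that numbers $t_n\in(0,4]$ satisfy $\gamma_n\|A^*r_n\|^2\le t_n\|r_n\|^2$ and*

- **(C1)** $\limsup_n(1-\alpha_n)(t_n-1)<1$;
- **(C2)** $\sum_n(1-\alpha_n)(t_n-2-2\alpha_n)_+^2<\infty$;
- **(C3)** $\sum_n(1-\alpha_n)\gamma_n=\infty$.

*Then $\{x_n\}$ converges weakly to a point of $\Gamma$.*

*Proof* Replacing $t_n$ by $\min\{t_n,\gamma_n\|A\|^2\}$ preserves the hypotheses, so we assume that $t_n\le\gamma_n\|A\|^2$. After discarding finitely many steps, we also have $\lambda_n(t_n-1)\le1-\varepsilon$ for some $\varepsilon>0$. If an iterate lies in $\Gamma$, the sequence is constant from then on, so we exclude this case.

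Fix $x^*\in\Gamma$, and put $v_n=\gamma_nA^*r_n$ and $h_n=\langle v_n,x_n-x^*\rangle$. By (4),
$$h_n\ge\gamma_n\|r_n\|^2,\qquad\|v_n\|^2\le t_nh_n.$$
Hence Lemma 3.1 applies to $x_n-x^*$, $v_n$ and $H=C_n-x^*$. Let $K=\{n:x_n\in C_n,\ t_n>3\}$. Lemma 2.2 shows that $\lim\|x_n-x^*\|$ exists and that
$$\sum_{n\notin K}\lambda_nh_n+\sum_{n\in K}\lambda_nh_n^2<\infty.\tag{7}$$

In particular $\lambda_nh_n\to0$, and so
$$b_n:=\|x_{n+1}-P_{C_n}x_n\|\le\lambda_n\|v_n\|\le2\sqrt{\lambda_nh_n}\to0.$$
Lemma 2.1 now gives
$$d_n^2\le\|x_n-x^*\|^2-\|P_{C_n}x_n-x^*\|^2\to0.$$

Let $\delta>0$. If $n\in K$ and $\|r_n\|\ge\delta$, then $h_n\ge3\delta^2/\|A\|^2$. Thus (7) implies that $\sum_{\|r_n\|\ge\delta}\lambda_nh_n<\infty$. Whenever $\|r_n\|\ge\delta$, we have $\gamma_n\le h_n/\delta^2$ and $\|v_n\|\le\|A\|h_n/\delta$. Consequently
$$\sum_{\|r_n\|\ge\delta}\lambda_n\gamma_n<\infty,\qquad\sum_{\|r_n\|\ge\delta}b_n<\infty.\tag{8}$$
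By (C3), $\liminf\|r_n\|=0$. Let $\bar x\in\Gamma$ be the point supplied by Lemma 2.3.

**Claim** *Every weak cluster point of $\{x_n\}$ equals $\bar x$.*

We compare two cluster points at a first return time, in the spirit of arguments for unrestricted products [17]. Let $x_{n_j}\rightharpoonup z$. By Lemma 2.3, $z\in C\subset C_n$, and therefore
$$\|x_{n+1}-z\|\le\|x_n-z\|+b_n.$$
By (8), we may pass to a subsequence for which
$$\sum_{n\ge n_j,\ \|r_n\|\ge1/j}b_n\le1/j.$$
Let $m_j$ be the first index $m\ge n_j$ with $\|r_m\|<1/j$. Then $x_{m_j}\rightharpoonup\bar x$ and
$$\|x_{m_j}-z\|\le\|x_{n_j}-z\|+1/j.$$
Put $\rho=\lim\|x_n-\bar x\|$. Expanding around $\bar x$ gives
$$\|x_{m_j}-z\|^2\to\rho^2+\|z-\bar x\|^2,\qquad\|x_{n_j}-z\|^2\to\rho^2-\|z-\bar x\|^2.$$
Hence $z=\bar x$. Since $\{x_n\}$ is bounded, it converges weakly to $\bar x$. □

**Remark 3.1** Applying Theorem 3.1 to a tail, with $t_n=\gamma\|A\|^2<2$, gives [9, Theorem 3.1]. One may also take the self-adaptive step $\gamma_n=t_n\|r_n\|^2/\|A^*r_n\|^2$ of [5], with $\gamma_n=t_n$ if $r_n=0$. This is well defined by (4), and (C3) holds if $\sum\lambda_nt_n=\infty$. For $\alpha_n\equiv0$, the usual requirement $t_n\in[\varepsilon,2-\varepsilon]$ is thus weakened to $\limsup t_n<2$ and $\sum t_n=\infty$.

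We turn to sharpness. For $t>0$ and $\{\alpha_n\}\subset[0,1]$, call $(t,\{\alpha_n\})$ *admissible* if Algorithm 3.1 with $\gamma_n\equiv t/\|A\|^2$ converges weakly to a solution for every problem satisfying (A1) and (A2), every starting point and every choice of subgradients.

**Theorem 3.2** *Let $(t,\{\alpha_n\})$ be admissible, and put $s_n=(1-\alpha_n)(t-1)$. Then*

(a) $\sum_n(1-\alpha_n)=\infty$;

(b) $\limsup s_n\le1$ *and* $\limsup s_ns_{n+1}<1$;

(c) $t\le2+2\limsup\alpha_n$.

*Proof* In all the examples below, $\|A\|=1$ and $0\in\Gamma$.

**(a)** In $\mathbb R^2$, take $c\equiv0$, $q(y)=y_2$ and $A=\operatorname{diag}(1,\theta)$, where $0<\theta\le1$ and $t\theta^2\le1/2$. If $x_0=(0,1)$, the second coordinate of $x_n$ is $\prod_{j<n}(1-\lambda_jt\theta^2)$. It tends to zero only if $\sum\lambda_j=\infty$.

**(b)** Suppose that (b) fails. Then $t\ge2$. Take $A=I$ on $\ell^2$, with an orthonormal basis $g,e_1,f_1,e_2,f_2,\dots$. If $C_n=Q_n=\{\langle\nu_n,\cdot\rangle\le0\}$, where $\|\nu_n\|=1$ and $\langle\nu_n,x_n\rangle>0$, then $x_n-tr_n\in C_n$ and
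$$x_{n+1}=x_n-(1+s_n)\langle\nu_n,x_n\rangle\nu_n.\tag{9}$$
We first construct a sequence satisfying (9), and then the functions $c$ and $q$.

Besides slow turns, we use *jumps*. If $e,f$ are orthonormal and $s_n>0$, the choice $\nu_n=(e-\sqrt{s_n}f)/\sqrt{1+s_n}$ in (9) sends $\rho e$ to $\sqrt{s_n}\rho f$.

We will select indices $n_k$ with $n_0=0$ and $n_k-n_{k-1}\ge2^{k+3}$. Start from $x_0=e_1$. Stage $k\ge1$ begins with a slow turn from $e_k$ to $f_k$, ending at $x_{n_k}$. This is followed by one or two jumps leading to a positive multiple of $e_{k+1}$. The $k$th turn has at least $2^{k+2}$ steps. Hence any number of consecutive turns together multiply the squared norm by at least $\prod_{k\ge1}(1-3\cdot2^{-k-2})>0$. All iterates have nonnegative coordinates.

*Case 1: $\limsup s_n>1$.* Select the indices so that $s_{n_k}\ge s>1$ for $k\ge1$, and jump from $f_k$ to $e_{k+1}$. The resulting sequence is unbounded. After a turn or jump starting in a direction $e$ is completed, all iterates are orthogonal to $e$. Thus Lemma 2.4 applies with $\ell_n=\langle\nu_n,\cdot\rangle$ and $J=\emptyset$.

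*Case 2: $\limsup s_ns_{n+1}\ge1$.* Select the indices so that $s_{n_k}s_{n_k+1}\ge1-2^{-k}$ for $k\ge1$. Jump from $f_k$ to $g$, and then from $g$ to $e_{k+1}$. We obtain $\inf_k\|x_{n_k}\|>0$ and $s_{n_k}\ge1/(2(t-1))$. Since
$$\langle x_{n_k},g\rangle=0,\qquad\langle x_{n_k+1},g\rangle=\sqrt{s_{n_k}}\,\|x_{n_k}\|,$$
the sequence does not converge weakly.

Put $J=\{n_k+1:k\ge1\}$. For $n=n_k+1$ let $\ell_n=\langle g-\sqrt{s_n}e_{k+1},\cdot\rangle$, and otherwise let $\ell_n=\langle\nu_n,\cdot\rangle$. The first assumption of Lemma 2.4 holds as in Case 1. The second holds because $x_m$ is a positive multiple of $g$ for $m\in J$, and is orthogonal to $g$ with nonnegative coordinates for $m\notin J$.

In both cases take $c$ and $\xi_n$ from Lemma 2.4, and set $q=c$ and $\eta_n=\xi_n$. The constructed sequence is then an orbit of Algorithm 3.1, contrary to admissibility.

**(c)** Suppose that $t>2+2\bar\alpha$ and $\alpha_n\le\bar\alpha$ for $n\ge n_0$. Regard $\mathbb C$ as a real Hilbert space, and take $A=I$ and $c(x)=-\operatorname{Im}x$. Every $C_n$ is then the closed upper half-plane $C$.

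For $0<\psi<\pi/8$, define
$$D=\{x:\langle ie^{i\psi},x\rangle\le0\},\qquad U(x)=P_C\bigl(x-t(x-P_Dx)\bigr),$$
$$G(x)=|U(x)|^2-|x|^2-\bar\alpha|U(x)-x|^2.$$
Put $S=\sin^2\psi$. At $x=e^{2i\psi}$, the point projected onto $C$ is $1+(t-2)S+i(2-t)\sin\psi\cos\psi$, which has negative imaginary part. Hence
$$U(x)=1+(t-2)S,\qquad|U(x)-x|^2=t^2S^2+4S(1-S),\tag{10}$$
and $G(e^{2i\psi})=2(t-2-2\bar\alpha)S+O(S^2)$. Fix $\psi$ so small that this is positive. By continuity there are $\delta\in(0,\psi)$ and $G_0\in(0,1)$ such that
$$U(e^{i\phi})\in(0,\infty),\qquad G(e^{i\phi})\ge G_0\qquad(2\psi\le\phi\le2\psi+\delta).\tag{11}$$

Choose $N\ge8t/G_0$ so large that $w(s)=1-s/(1+iN)$ satisfies
$$0\le\arg w(s)\le\frac{\delta}{n_0+1}\qquad(0\le s\le t).\tag{12}$$
Define the Lipschitz convex function
$$q(x)=\max\Bigl\{\frac{\langle ie^{i\psi},x\rangle}{\sin\psi},\ \max_{0\le\theta\le2\psi}e^{N(2\psi-\theta)}\langle(1-iN)e^{i\theta},x\rangle\Bigr\}$$
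and the sector $W=\{x\ne0:0\le\arg x\le2\psi+\delta\}$.

At $x=e^{i\phi}\in W$, the expression under the inner maximum is
$$e^{N(2\psi-\theta)}\bigl(\cos(\phi-\theta)-N\sin(\phi-\theta)\bigr).$$
Its derivative in $\theta$ is $(1+N^2)e^{N(2\psi-\theta)}\sin(\phi-\theta)$, so it is largest at $\theta=\min\{\phi,2\psi\}$. For $\phi<2\psi$, the inner maximum is at least $1$ and the first entry in $q$ is at most $1$. For $\phi\ge2\psi$, these inequalities are reversed. Thus $q(x)\ge|x|$ on $W$. As subgradient we take the gradient of the active linear function just identified.

Let $x_0=1$ and $V(x)=\log|x|+N^{-1}\arg x$. We show by induction that $x_n\in W$ and that $V(x_n)$ is nondecreasing.

Suppose first that $\arg x_n<2\psi$. Then $r_n=x_n/(1+iN)$. By (12), $x_nw(t)\in C$, and so $x_{n+1}=x_nw(\lambda_nt)\in W$. Moreover $V(w(0))=0$ and
$$\frac d{ds}V(w(s))=\operatorname{Re}\frac{-(1-i/N)}{1-s+iN}=\frac{s}{(1-s)^2+N^2}\ge0.$$
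Hence $V(x_{n+1})=V(x_n)+V(w(\lambda_nt))\ge V(x_n)$.

Suppose next that $\arg x_n\ge2\psi$. By (12) this can occur only for $n>n_0$. Now $Q_n=D$ and $x_{n+1}=\alpha_nx_n+\lambda_nU(x_n)$. By (11) and positive homogeneity, $x_{n+1}\in W$ and
$$|x_{n+1}|^2\ge|x_n|^2+\lambda_nG(x_n)\ge(1+\lambda_nG_0)|x_n|^2.$$
Since $|x_{n+1}-x_n|\le\lambda_nt|x_n|$, the acute angle between $x_n$ and $x_{n+1}$ has sine at most $\lambda_nt$. The angle itself is therefore at most $2\lambda_nt$, and
$$V(x_{n+1})-V(x_n)\ge\tfrac12\log(1+\lambda_nG_0)-\frac{2\lambda_nt}N\ge\lambda_n\Bigl(\frac{G_0}4-\frac{2t}N\Bigr)\ge0.$$

It follows that $q(x_n)\ge|x_n|\ge e^{-3\psi/N}$ for all $n$. No cluster point is a solution, contrary to admissibility. □

**Corollary 3.1** *Let $t>0$ and $\{\alpha_n\}\subset[0,1]$.*

1. *A constant weight $\alpha<1$ is admissible with $t$ if and only if $t<T(\alpha)$, or $t=T(\alpha)$ and $\alpha>1/2$.*
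2. *Suppose that $\alpha_n\to\alpha$, and exclude the case where $\alpha>1/2$ and $t=T(\alpha)$. Then $(t,\{\alpha_n\})$ is admissible if and only if $t<T(\alpha)$ and $\sum(1-\alpha_n)=\infty$.*
3. *Admissible weights exist if and only if $t\le4$. The weights $\alpha_n=n/(n+1)$ work for every such $t$.*

*Proof* We have $(1-\alpha)(1+2\alpha)=1-\alpha(2\alpha-1)$. It follows that the range in statement 1 is exactly the set of $t$ with $(1-\alpha)(t-1)<1$ and $t\le2+2\alpha$. For every $\alpha\in[0,1]$, both inequalities are strict when $t<T(\alpha)$. Statements 1 and 2 now follow from Theorem 3.1, with $t_n\equiv t$, and from Theorem 3.2.

For statement 3, Theorem 3.2(c) excludes $t>4$. If $t\le4$ and $\lambda_n=1/(n+1)$, then (C1) and (C3) hold, and the $n$th term in (C2) is at most $4\lambda_n^3$. □

## 4 The modified variable-step relaxed projection algorithm

The second algorithm of [9] requires no knowledge of $\|A\|$. We consider it for all $\mu\in(0,1)$.

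**Algorithm 4.1** *Fix $\gamma>0$, $l,\mu\in(0,1)$, $\{\alpha_n\}\subset[0,1]$ and $x_0\in\mathcal H_1$. Let $\beta_n$ be the first of the numbers $\gamma,\gamma l,\gamma l^2,\dots$ for which $y_n=P_{C_n}(x_n-\beta_nF_n(x_n))$ satisfies*
$$\beta_n\|F_n(x_n)-F_n(y_n)\|\le\mu\|x_n-y_n\|.\tag{13}$$
*Put*
$$z_n=P_{C_n}(x_n-\beta_nF_n(y_n)),\qquad x_{n+1}=\alpha_ny_n+(1-\alpha_n)z_n.$$

Since $F_n$ is $\|A\|^2$-Lipschitz, the search terminates and
$$\min\{\gamma,\mu l/\|A\|^2\}\le\beta_n\le\gamma.\tag{14}$$

**Lemma 4.1** *For every $\tau>0$ there is $\kappa>0$ such that*
$$d^2-2\alpha wd-\alpha^2b^2+\tau\alpha(w^2+b^2)\ge\kappa(d^2+b^2)$$
*whenever $0\le\alpha\le\Theta(\mu)+\kappa$ and $w^2+b^2\le\mu^2(d^2+b^2)$.*

*Proof* By homogeneity, assume that $d^2+b^2=1$, so that $(d,w,b)$ ranges over a compact set. Put $\Phi=d^2-2\alpha wd-\alpha^2b^2$. For $k>0$, the inequality $2\alpha wd\le kw^2+\alpha^2d^2/k$ and the constraint give
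$$\Phi\ge(1-k\mu^2-\alpha^2/k)d^2+\bigl(k(1-\mu^2)-\alpha^2\bigr)b^2.$$
Take $k=1/(2\mu^2)$ if $\mu^2\le1/2$, and $k=1$ otherwise. For $0\le\alpha\le\Theta(\mu)$, both coefficients are then nonnegative, so $\Phi\ge0$.

If $\alpha(w^2+b^2)=0$, then $\Phi=d^2\ge1-\mu^2>0$. Hence $\Phi+\tau\alpha(w^2+b^2)>0$ for all $\alpha\in[0,\Theta(\mu)]$. Compactness and uniform continuity give $\kappa$. □

**Theorem 4.1** *If $\limsup\alpha_n\le\Theta(\mu)$, then every sequence generated by Algorithm 4.1 converges weakly to a point of $\Gamma$.*

*Proof* Take $\kappa$ from Lemma 4.1 with $\tau=2/(\gamma\|A\|^2)$, and decrease it so that $\kappa\le1-\mu^2$. Fix $x^*\in\Gamma$.

**Claim** *Whenever $\alpha_n\le\Theta(\mu)+\kappa$,*
$$\|x_{n+1}-x^*\|^2\le\|x_n-x^*\|^2-\kappa\|x_n-y_n\|^2.\tag{15}$$

Write $x,y,z,x^+$ for $x_n-x^*,\ y_n-x^*,\ z_n-x^*,\ x_{n+1}-x^*$. Put $H=C_n-x^*$, $\alpha=\alpha_n$, $v=\beta_nF_n(x_n)$ and $v'=\beta_nF_n(y_n)$. By (4),
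$$\langle v,x\rangle\ge\beta_n\|r_n\|^2\ge\tfrac\tau2\|v\|^2,\qquad\langle v',y\rangle\ge0.\tag{16}$$

*Case 1: $v=0$ or $v'\ne0$.* Both vectors are nonnegative multiples of $A^*\eta_n$. In this case $v$ is therefore a nonnegative multiple of $v'$. Lemma 2.1 gives $\langle x-y,y\rangle\ge\langle v,y\rangle\ge0$, so
$$\|y\|^2\le\|x\|^2-\|x-y\|^2.$$
For $z$ we use the standard extragradient estimate, as in [7]. By Lemma 2.1, (16) and (13),
$$\begin{aligned}
\|z\|^2&\le\|x\|^2-\|x-z\|^2-2\langle v',z-y\rangle\\
&=\|x\|^2-\|x-y\|^2-\|y-z\|^2+2\langle x-v'-y,z-y\rangle\\
&\le\|x\|^2-\|x-y\|^2-\|y-z\|^2+2\langle v-v',z-y\rangle\\
&\le\|x\|^2-(1-\mu^2)\|x-y\|^2.
\end{aligned}$$
Convexity of the squared norm gives (15).

*Case 2: $v\ne0$ and $v'=0$.* Now $z=P_Hx$, and (13) reads $\|v\|\le\mu\|x-y\|$. If $x\in H$ or $x-v\in H$, then $\|x-y\|\le\|v\|$, a contradiction. So both points lie outside $H$.

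Let $\nu$ be the outer unit normal of $H$ and $d=\operatorname{dist}(x,H)>0$. Write $v=w\nu+v_\perp$ with $v_\perp\perp\nu$, and put $b=\|v_\perp\|$. Then $w<d$ and
$$x-y=d\nu+v_\perp,\qquad x-x^+=d\nu+\alpha v_\perp=(d-\alpha w)\nu+\alpha v.$$
Since $d-\alpha w>0$ and $\langle\nu,x\rangle\ge d$, we obtain from (16)
$$\|x\|^2-\|x^+\|^2=2\langle x-x^+,x\rangle-\|x-x^+\|^2\ge d^2-2\alpha wd-\alpha^2b^2+\tau\alpha(w^2+b^2).$$
Condition (13) is precisely $w^2+b^2\le\mu^2(d^2+b^2)$. Lemma 4.1 therefore gives (15), and the claim is proved.

The claim applies to all large $n$. Thus $\lim\|x_n-x^*\|$ exists and $\|x_n-y_n\|\to0$. Since $y_n\in C_n$, we have $d_n\to0$. Finally, (16) and Lemma 2.1 give
$$\beta_n\|r_n\|^2\le\langle v,x-y\rangle+\langle v,y\rangle\le(\|v\|+\|y\|)\|x-y\|\to0.$$
By (14), $r_n\to0$, and Lemma 2.3 completes the proof. □

**Theorem 4.2** *Let $\gamma>0$, $l,\mu\in(0,1)$ and $\{\alpha_n\}\subset[0,1]$ satisfy $\limsup\alpha_n>\Theta(\mu)$. Then there is a problem in $\ell^2$ satisfying (A1) and (A2) on which Algorithm 4.1 is unbounded for some starting point and some choice of subgradients.*

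*Proof* Choose $\bar\alpha>\Theta(\mu)$ and indices $n_k$, with $n_0=0$, such that $\alpha_{n_k}\ge\bar\alpha$ and $n_k-n_{k-1}\ge2^{k+3}$ for $k\ge1$.

*Choice of constants.* For $0<\phi<\pi/2$, put $b_\phi=\mu\sin\phi/\sqrt{1-\mu^2\sin^2\phi}$. The quantity
$$\frac{1-\cos\phi}{b_\phi\sin\phi}=\frac{\sqrt{1-\mu^2\sin^2\phi}}{\mu(1+\cos\phi)}$$
tends to $1/(2\mu)$ as $\phi\to0$. If $\mu^2>1/2$, it equals $\sqrt{1-\mu^2}$ when $\cos\phi=(1-\mu^2)/\mu^2$. So it is smaller than $\bar\alpha$ for some $\phi$. Taking $b$ slightly smaller than $b_\phi$, we find $\sigma$ with
$$b^2<\mu^2(1+b^2)\sin^2\phi,\qquad1<\sigma<\cos\phi+\bar\alpha b\sin\phi.$$
In particular $b<\tan\phi$, so $\bar\sigma=\cos\phi+b\sin\phi$ satisfies $\bar\sigma\cos\phi<1$. Choose $\zeta>0$ and then $\delta>0$ such that
$$\bar\sigma(\cos\phi+\zeta\sin\phi)\le1,\qquad B:=\sqrt{(1+\delta)^2+\delta^2\zeta^2}<\sigma.\tag{17}$$
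Finally, choose $\varepsilon>0$ so small that, with $b'=b(\sin\phi-\varepsilon\cos\phi)$,
$$\begin{gathered}
\cos\phi+\bar\alpha b'\ge\sigma,\qquad b^2(1+\varepsilon^2)\le\mu^2(\sin^2\phi+b'^2),\\
(1-b\varepsilon)\sin\phi>b\cos\phi,\qquad\varepsilon(1+\delta)\le\delta\zeta.
\end{gathered}\tag{18}$$
The first of these inequalities implies that $b'>0$.

Let $g_0,e_1,f_1,e_2,f_2,\dots$ be an orthonormal basis. In $E_k=\operatorname{span}\{e_k,f_k\}$, define
$$\begin{aligned}
g_k&=\cos\phi\,e_k+\sin\phi\,f_k,&\qquad\nu_k&=\sin\phi\,e_k-\cos\phi\,f_k,\\
p_k&=e_k+\delta(e_k+\zeta f_k),&a_k&=\varepsilon e_k-f_k.
\end{aligned}$$
Then $\|p_k\|=B$, $\langle a_k,g_k\rangle<0$ and $\langle a_k,p_k\rangle\le0$.

*The sequence.* Start from $x_0=g_0$. Stage $k\ge1$ has three parts.

1. Make a slow turn from $g_{k-1}$ to $p_k/B$, with all $s_j=0$, ending at $x_{n_k-1}=\rho_kp_k$. For these steps, let $\ell_n$ be the linear functions given by the unit vectors of Lemma 2.5.
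2. Put $\ell_{n_k-1}=\langle e_k+\zeta f_k,\cdot\rangle-\rho_k$ and $x_{n_k}=\rho_ke_k$.
3. Put $\ell_{n_k}=\langle\nu_k,\cdot\rangle$ and $x_{n_k+1}=\sigma_k\rho_kg_k$, where $\sigma_k=\cos\phi+\alpha_{n_k}b'\in[\sigma,\bar\sigma]$.

In parts 1 and 2, $x_{n+1}$ is the projection of $x_n$ onto $\{\ell_n\le0\}$. Lemma 2.5 gives $\liminf\rho_{k+1}/\rho_k\ge\sigma/B>1$, so the sequence is unbounded.

*The function $c$.* We have $\ell_n(0)\le0<\ell_n(x_n)$ for all $n$. For $m\ge n_k$, the point $x_m$ is orthogonal to $g_{k-1}$. For $m>n_k$, its component in $E_k$ is $\theta g_k$ with $0\le\theta\le\bar\sigma\rho_k$, because the projections in a slow turn do not increase the norm.

Hence $\ell_n(x_m)\le0$ for $m>n$. This follows from Lemma 2.5 in part 1, from (17) in part 2, and from $\nu_k\perp g_k$ in part 3. Lemma 2.4 with $J=\emptyset$ now provides $c$ with $c(0)\le0$ and $C_n=\{\ell_n\le0\}$.

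*The function $q$ and the operator.* Put
$$q(y)=\max\Bigl\{0,\sup_k\langle a_k,y\rangle\Bigr\},\qquad A=\Lambda I,\qquad\Lambda=\sqrt{\frac{b(1+\varepsilon^2)}{\gamma\varepsilon}}.$$
Then (A2) holds and $0\in\Gamma$. It remains to check that our sequence is an orbit of Algorithm 4.1.

At a step in part 1 or 2, the component of $x_n$ in each $E_j$ is a nonnegative multiple of $g_j$ or $p_j$. Thus $q(Ax_n)=0$, and we may choose $\eta_n=0$. Then $F_n=0$, and the algorithm returns $P_{C_n}x_n$, as required.

At $n=n_k$, choose $\eta_n=a_k$. Then
$$\gamma F_n(u)=\frac b\varepsilon\langle a_k,u\rangle_+\,a_k,\qquad\gamma F_n(x_n)=b\rho_ka_k.$$
By (18), $x_n-b\rho_ka_k\notin C_n$. The first trial point is therefore $y_n=\rho_k(\cos\phi+b')g_k$, and $F_n(y_n)=0$. Since $\|x_n-y_n\|^2=\rho_k^2(\sin^2\phi+b'^2)$, (18) shows that the trial $\beta_n=\gamma$ is accepted. Finally, $z_n=P_{C_n}x_n=\rho_k\cos\phi\,g_k$. The algorithm thus returns $\sigma_k\rho_kg_k$, as required. □

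**Remark 4.1** With $\alpha_n\equiv1$, Algorithm 4.1 is the relaxed CQ algorithm with an Armijo rule and no extragradient correction. For $\mu\in(0,1)$, it converges on all problems exactly when $\mu\le1/2$. The bound $\mu<1/2$ is known as a sufficient condition for forward–backward splitting with a fixed objective [18]. Theorem 4.2 shows that the constant $1/2$ cannot be increased when the half-spaces change with $n$.

## 5 Numerical illustration

The values in this section come from closed formulas; no computer experiments are reported. Table 1 lists the exact ranges for several constant weights. None of the positive weights in it is covered by [9].

**Table 1** Exact parameter ranges for $\alpha_n\equiv\alpha$

| $\alpha$ | $t=\gamma\Vert A\Vert^2$ in Algorithm 3.1 | $\mu\in(0,1)$ in Algorithm 4.1 |
|---|---|---|
| $0$ | $(0,2)$ | $(0,1)$ |
| $1/4$ | $(0,7/3)$ | $(0,\sqrt{15}/4]$ |
| $1/2$ | $(0,3)$ | $(0,\sqrt3/2]$ |
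| $3/4$ | $(0,7/2]$ | $(0,2/3]$ |
| $9/10$ | $(0,19/5]$ | $(0,5/9]$ |

To see what happens at an included endpoint, take $\alpha=3/4$ and the planar step $x^+=\frac34x+\frac14U(x)$ from $x=e^{2i\psi}$. By (10),
$$|x^+|^2=1+\tfrac14(2t-7)S+\tfrac1{16}(t^2-16t+28)S^2.$$
For $S=0.01$ and $t=3,\ 3.5,\ 4$, the values are approximately $0.997431$, $0.999902$ and $1.002375$. At the threshold $t=3.5$ the term of order $S$ vanishes, and only a decrease of order $S^2$ remains. This is the effect captured by Lemma 3.1(ii).

## 6 Concluding remarks

For weights in $[0,1]$ and $\mu\in(0,1)$, Theorems 4.1 and 4.2 determine all parameter choices for which the variable-step algorithm converges on every problem satisfying (A1) and (A2). For the fixed-step algorithm, Corollary 3.1 settles all constant weights below $1$ and shows that the largest possible stepsize is exactly $4/\|A\|^2$.

Two questions remain open for the fixed-step algorithm. For convergent weights, we have not decided the case in which $\alpha_n\to\alpha>1/2$, $t=2+2\alpha$ and (C2) fails. For nonconvergent weights, there is a gap between Theorems 3.1 and 3.2.

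These results concern convergence, and we make no claim about speed. In particular, when both projections onto $C_n$ are inactive, the effective stepsize in (3) is only $(1-\alpha_n)\gamma$.
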